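\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\avg}{avg}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\JReg}{\mathrm{JReg}}
\newcommand{\ov}{\overline}
\newcommand{\tl}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}

\title{From One Learner to Many:\\ Investment Efficiency with Several Learning Investors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated truthful mechanisms in which several bidders learn how to invest in their values while the environment changes arbitrarily. Li, Zhang and Zheng proved that, with one investor, a static welfare guarantee carries over to no-regret learning. They left the case of several investors open. We extend their theorem to any number of investors, for every mechanism whose investment game has a potential. This condition is automatic with one investor, and it holds for VCG and all maximal-in-range mechanisms with any number. Arbitrary no-regret learners can be trapped in a bad equilibrium. We construct a single no-regret algorithm that, when all investors use it, attains the static ratio of the potential-maximizing equilibrium up to a sublinear loss. Each investor observes only her own utility, and the investors neither communicate nor share randomness. In particular, VCG becomes asymptotically efficient, and a maximal-in-range $(1-\eta)$-approximation keeps the ratio $1-\eta/(1-(k-1)\eta)$ with $k\le 1/\eta$ investors. These ratios can also be attained against a benchmark that changes investments any sublinear number of times.
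\end{abstract}

\section{Introduction}

What a bidder gains from a resource often depends on what she has spent beforehand. An advertiser prepares a campaign before bidding for impressions, and a carrier builds a network before bidding for spectrum. The welfare of a mechanism should therefore be measured net of the investments it induces. The Vickrey--Clarke--Groves (VCG) mechanism gives each investor the right incentives \citep{Rog92}, and \citet{AKLLM23} determine which approximation algorithms keep their ratio when one bidder invests optimally.

\citet{LZZ25} drop the assumption that this bidder knows enough to invest optimally. Their investor faces a changing environment and sees only her past utilities. Their main theorem says that a static approximation ratio $\beta$ remains valid in this setting, with an additive loss equal to her regret.

That theorem allows only one bidder to invest. With two investors, even a second-price auction has equilibria that waste almost all the surplus, and investors who repeat such an equilibrium have no regret. Li, Zhang and Zheng close with two questions. Can learning help several investors escape this inefficiency? And does the single-investor ratio survive?

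We answer both. Learning does remove the inefficiency of VCG, provided the investors use a suitable no-regret algorithm, and they need no more feedback than the single investor had. The single-investor ratio does not survive in general. What carries over, for mechanisms with a potential, is the static ratio for the same number of investors.

\subsection{An Example}

One item is sold in a second-price auction. Bidder $A$ can raise her value from $0$ to $1$ at cost $0.9$. Bidder $B$ can raise his value from $0$ to $0.9$ at cost $0.1$. Table~\ref{tab:ex} lists the outcomes.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
\textbf{Who invests} & nobody & only $A$ & only $B$ & both\\
\midrule
\textbf{Utility of $A$} & $0$ & $0.1$ & $0$ & $-0.8$\\
\textbf{Utility of $B$} & $0$ & $0$ & $0.8$ & $-0.1$\\
\textbf{Welfare} & $0$ & $0.1$ & $0.8$ & $0$\\
\bottomrule
\end{tabular}
\caption{A second-price auction with two investors.}
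\label{tab:ex}
\end{table}

Both ``only $A$'' and ``only $B$'' are strict equilibria. To reach the better one, $A$ must find out that her investment lowers welfare by $0.7$, although she never sees the utility or the cost of $B$. Trying each option and waiting for $B$ to react tells her only that investing earns her $0.1$.

Suppose instead that she invests with probability $\lambda$ in every round and lets $B$ adapt. He invests when $\lambda<8/9$ and stays out when $\lambda>8/9$. By comparing her own utilities across rounds, she measures her gain from investing at each $\lambda$. It is $-0.8$ in the first range and $0.1$ in the second, so its integral over $\lambda\in[0,1]$ is
\[
\tfrac89\,(-0.8)+\tfrac19\,(0.1)=-0.7 .
\]
She has recovered the welfare effect of her investment, including the reaction of $B$. This is an instance of the envelope theorem. Our task is to make the calculation work when many investors are learning and the environment changes during the experiment.

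\subsection{Summary of Main Results}

With $k$ investors, we replace the best response by the equilibrium that maximizes the potential of the investment game. Theorem~\ref{thm:main} shows that a static ratio $\beta$ at this equilibrium is also a dynamic ratio. The additive loss is at most $k$ times a quantity that we call the \emph{joint regret}. For $k=1$ this statement is exactly Theorem~3.1 of \citet{LZZ25}. The main work is to construct a no-regret algorithm that makes the joint regret sublinear for every $k$. With private randomness, the loss per round decays as a power of $1/\log T$. With a public source of random bits, it decays as a power of $1/T$.

Corollary~\ref{cor:mir} gives an explicit ratio for every maximal-in-range mechanism. It equals $1$ for VCG, and it yields a polynomial-time approximation scheme for knapsack auctions with any fixed number of learning investors. Proposition~\ref{prop:switch} extends the guarantees to time-varying benchmarks. Proposition~\ref{prop:limits} shows that the single-investor ratio can collapse with two investors, that our maximal-in-range ratio is nearly tight, and that learning must take time exponential in $k$.

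\subsection{Related Literature}

The closest work is \citet{LZZ25}. We use their dynamic model and their device of lowering a cost until the chosen investment becomes optimal. The static model is due to \citet{AKLLM23}, who also point out the inefficient equilibria of VCG with several investors. \citet{Tom19} shows that efficient mechanisms cannot rule out inefficient equilibria when all investment precedes the mechanism, and obtains positive results by allowing later investment. We keep the timing and the mechanism fixed, and let learning select the equilibrium.

In a fixed potential game \citep{MS96}, log-linear learning selects the maximizers of the potential \citep{Blu93}. It has payoff-based versions \citep{MS12} and finite-time guarantees \citep{MOK24}. Our games may change arbitrarily from round to round. Changing environments are studied for multi-player bandits with collisions \citep{BLPS20,Gan26} and with a common reward \citep{LLW26}. Our players interact through an arbitrary potential, which none of them observes.

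The proof borrows several ideas. The hierarchy of slow and fast players follows \citet{BLPS20}. Lemma~\ref{lem:env} is an approximate form of the envelope formula \citep{MSe02}. That a bounded sequence looks stationary at a random time scale is due to \citet{Dru13}; see also \citet{FKT17} and \citet{QV19}. The version with public randomness uses the fixed-point method of \citet{BM07}, for a notion of regret close to that of \citet{Fuj23}. The lottery in Corollary~\ref{cor:mir} comes from a duality argument like that of \citet{CV02}.

\section{Model}

\subsection{Allocation and Approximation Algorithm}

There are finite sets $N$ of bidders and $O$ of outcomes. An \textbf{allocation instance} $(v,A)$ specifies values $v_{i,o}\ge0$ and feasible allocations $A\subseteq O^N$. We fix an allocation problem, that is, a family of instances whose value profiles form a product set. An \textbf{allocation algorithm} selects $x(v,A)\in A$. Identifying outcomes with indicator vectors, write
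\[
W_x(v,A)=\sum_{i\in N}v_i\cdot x_i(v,A),\qquad W^*(v,A)=\max_{o\in A}\sum_{i\in N}v_i\cdot o_i .
\]
The algorithm is a \textbf{$\beta$-approximation for allocation} if $W_x\ge\beta W^*$ on every instance.

Throughout, $x$ is weakly monotone and $p$ is a payment rule that makes $(x,p)$ truthful. Let $U_i(v,A)=v_i\cdot x_i(v,A)-p_i(v,A)$. The \textbf{investors} are the bidders in $K=\{1,\dots,k\}\subseteq N$.

\begin{definition}
A function $P(v,A)$ is a \textbf{potential} for the mechanism if, for each $i\in K$, the difference $P(v,A)-U_i(v,A)$ does not depend on $v_i$.
\end{definition}

If $k=1$, every mechanism has the potential $U_1$. A mechanism is \textbf{maximal in range} if $x$ maximizes welfare over a subset of $A$ that does not depend on $v$, and $p$ is a VCG payment rule for that subset. Then $U_i$ equals $W_x$ minus a term independent of $v_i$, so $W_x$ is a potential for every $k$.

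\subsection{Static Investment Environment}

A \textbf{static instance} has a finite set of states and a distribution on it. The state $s$ determines the feasible set $A(s)$ and the values of the bidders outside $K$. Investor $i$ has a finite set $I_i$ of investments, from which she chooses without knowing $s$. Investment $a_i$ gives her the value vector $\nu_i(a_i,s)$ and costs $c_i(a_i)\in\mathbb R$. Each $I_i$ contains a \emph{free} investment, one of cost zero.

Let $v(a,s)$ be the value profile produced by the investment profile $a$ in state $s$, and let $c(a)=\sum_{i\in K}c_i(a_i)$. With $U_i,P,W_x,W^*$ evaluated at $(v(a,s),A(s))$, define
\begin{align*}
u_i(a,s)&=U_i-c_i(a_i), & \Phi(a,s)&=P-c(a),\\
\ov W_x(a,s)&=W_x-c(a), & \ov W^*(a,s)&=W^*-c(a).
\end{align*}
We omit $s$ to denote the expectation over states. A change in $a_i$ moves $\Phi$ and $u_i$ by the same amount. Hence every maximizer of $\Phi$ is a Nash equilibrium, and for $k=1$ the maximizers are the best responses.

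\begin{definition}\label{def:static}
A mechanism with a potential is a \textbf{$\beta$-approximation for static investment} if, in every static instance, every maximizer $a$ of $\Phi$ satisfies $\ov W_x(a)\ge\beta\max_b\ov W^*(b)$.
\end{definition}

For $k=1$ this is the hypothesis of \citet{LZZ25}.\footnote{They fix the state set, whereas we allow every finite one. For $k=1$ the guarantee on instances with a deterministic state already implies the general one. Fix the other bidders' values and the feasible set. Give three value vectors $v,v',v^0$ of the investor the costs $U_1(v)-U_1(v^0)$, $U_1(v')-U_1(v^0)$ and $0$. She is indifferent among them, so $W_x(v)-U_1(v)+U_1(v^0)\ge\beta[W^*(v')-U_1(v')+U_1(v^0)]$. Apply this in each state to a best response $a$, any investment $b$ and a free investment $a^0$. Averaging gives $\ov W_x(a)-\beta\ov W^*(b)\ge\beta[u_1(a)-u_1(b)]+(1-\beta)[u_1(a)-u_1(a^0)]\ge0$.}

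\subsection{Dynamic Learning Environment}

A \textbf{dynamic instance} is an arbitrary sequence of $T$ static instances with the same investments, fixed before play. In round $t$ a state $s^t$ is drawn, independently of the investors' choices. The investors simultaneously choose a profile $a^t$. A superscript $t$ on a function means that it is evaluated in the $t$-th instance at $s^t$. Investor $i$ then observes the number $u_i^t(a^t)$ and nothing else.

We normalize utilities to lie in $[-1,1]$ and assume $|I_i|\le m$. Constants in $O(\cdot)$, and the functions hidden in $o(T)$, do not depend on the instance beyond $k$ and $m$. The investors' random choices are private and independent unless we say that they have \emph{public coins}.

The welfare and the best-in-hindsight benchmark are
\[
\tl W_x=\E\sum_{t=1}^T\ov W_x^{\,t}(a^t),\qquad \tl W^*=\max_b\,\E\sum_{t=1}^T\ov W^{*,t}(b).
\]
The \textbf{regret} of investor $i$ is $\Reg_i=\E\max_{b_i}\sum_t[u_i^t(b_i,a^t_{-i})-u_i^t(a^t)]$. Her algorithm is \textbf{no-regret} if $\Reg_i\le o(T)$ whatever strategies the others use.

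\begin{definition}
The \textbf{joint regret} is
\[
\JReg=\E\max_{\emptyset\ne J\subseteq K}\ \max_{b_J}\ \frac1{|J|}\sum_{t=1}^T\big[\Phi^t(b_J,a^t_{-J})-\Phi^t(a^t)\big].
\]
\end{definition}

We have $\Reg_i\le\JReg$, with equality when $k=1$.

We use two standard algorithms. Exp3.P has regret $O(\sqrt{T\log T})$ under bandit feedback, even against adaptive opponents \citep{ACFS02,BC12}. Hedge, with $d$ experts and fully observed rewards in $[-\Lambda,\Lambda]$, has regret at most $\Lambda\sqrt{2C\ln d}$ on every sequence of $C$ reward vectors \citep[Theorem~2.2]{CL06}.

\section{Main Results}

Section~\ref{sec:dyn} states the main theorem and relates welfare to joint regret. Section~\ref{sec:learn} constructs the learning algorithm. Section~\ref{sec:strong} treats a time-varying benchmark, and Section~\ref{sec:limits} gives impossibility results.

\subsection{Approximation for Dynamic Investment}\label{sec:dyn}

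\begin{theorem}\label{thm:main}
Let $k\ge1$ and $\beta\in[0,1]$. Suppose that a truthful mechanism has a potential and is a $\beta$-approximation for static investment.
\begin{enumerate}[label=(\alph*)]
\item Whatever learning algorithms the investors use, $\tl W_x\ge\beta\tl W^*-k\,\JReg$.
\item There is a no-regret algorithm, whose only inputs are $T$, the number of its user's investments and her past utilities, with the following property. If all investors use it, then in every dynamic instance $\JReg\le o(T)$, and hence
\[
\tl W_x\ge\beta\tl W^*-o(T).
\]
\item If the investors know $k$, $m$ and their own indices, there are no-regret algorithms with $\JReg\le O\big(T/(\log T)^{1/2^{k+1}}\big)$. With public coins, there are no-regret algorithms with $\JReg\le O\big(T^{1-1/(20\cdot2^k)}\big)$.
\end{enumerate}
\end{theorem}

For maximal-in-range mechanisms, the static hypothesis follows from the allocation ratio alone.

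\begin{corollary}\label{cor:mir}
Suppose that the allocation problem is closed under lowering values to smaller nonnegative numbers. Let a maximal-in-range mechanism be a $(1-\eta)$-approximation for allocation. Then Theorem~\ref{thm:main} applies with $\beta$ equal to
\[
\beta_k=\max\Big\{\frac jk\Big(1-\frac{\eta}{1-(j-1)\eta}\Big)\ :\ j\in\{1,\dots,k\},\ j\eta\le1\Big\}.
\]
In particular, under VCG the algorithm of part (b) gives $\tl W_x\ge\tl W^*-o(T)$ for every $k$.
\end{corollary}

The knapsack problem has a maximal-in-range polynomial-time approximation scheme \citep{DN10}. Running it with $\eta=\delta/(1+(k-1)\delta)$ gives the dynamic ratio $1-\delta$, in polynomial time for fixed $k$ and $\delta$.

To prove part (a), we turn the whole history into one static instance whose states are the rounds. Each investor receives an extra investment that replays her actual choices at a discount. Discounting once for the whole history lets us keep the free investments, as Definition~\ref{def:static} requires.

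We allow a time-varying comparator, for later use. Given a sequence of profiles $\mathbf b=(b^1,\dots,b^T)$, let $\mathcal D_i$ consist of the constant sequences in $I_i$ and the sequence $(b_i^t)_t$. Put
\[
R(\mathbf b)=\max_{\emptyset\ne J\subseteq K}\ \max_{d_J\in\prod_{i\in J}\mathcal D_i}\ \frac1{|J|}\sum_{t=1}^T\big[\Phi^t(d_J^t,a^t_{-J})-\Phi^t(a^t)\big].
\]
If $\mathbf b$ is constant, then $\E R(\mathbf b)=\JReg$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix the realized states and play, and write $R=R(\mathbf b)$. Form a static instance whose state is a uniformly random round $t$, with the feasible set and the non-investors' values realized in that round. A sequence $(d_i^t)_t$ in $I_i$ defines a static investment, with value $\nu_i(d_i^t,s^t)$ in state $t$ and cost $\frac1T\sum_tc_i(d_i^t)$. Give investor $i$ the investments defined by $\mathcal D_i$, one of which is free. Also give her a \emph{replay} investment, defined by $(a_i^t)_t$ but with $R/T$ subtracted from its cost.

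If everybody replays, $T$ times the potential is $\sum_t\Phi^t(a^t)+kR$. If exactly the investors in $J\ne\emptyset$ choose $d_J$ instead, it is
\[
\sum_t\Phi^t(d_J^t,a^t_{-J})+(k-|J|)R\ \le\ \sum_t\Phi^t(a^t)+kR .
\]
So the replay profile maximizes the potential, whatever the sign of $R$. Comparing it with the profile defined by $\mathbf b$, the static guarantee gives
\begin{equation}\label{eq:path}
\sum_t\ov W_x^{\,t}(a^t)+kR(\mathbf b)\ \ge\ \beta\sum_t\ov W^{*,t}(b^t).
\end{equation}
Let $\mathbf b$ be the constant sequence that attains $\tl W^*$, and take expectations.
\end{proof}

The corollary needs an argument, because the allocation ratio applies to values and does not scale down the costs.

\begin{proof}[Proof of Corollary~\ref{cor:mir}]
Fix a static instance and an admissible $j$. Since $\Phi=\ov W_x$, it suffices to find one profile with the required welfare. For VCG this is immediate, on any domain, since $\ov W_x=\ov W^*$.

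Let $b$ maximize $\ov W^*$, and let $o(s)$ be an optimal allocation under $b$ in state $s$. Put $\gamma_i=\E[\nu_i(b_i,s)\cdot o_i(s)]-c_i(b_i)$. Let $w\ge0$ be the non-investors' expected value under $o(s)$, so that $\ov W^*(b)=w+\sum_i\gamma_i$. Each $\gamma_i$ is nonnegative, since otherwise a free investment would improve on $b$. Order the investors so that $\gamma_1\ge\dots\ge\gamma_k$.

Fix $s$. Say that an allocation \emph{serves} bidder $i$ if it gives her $o_i(s)$, or if her value for $o_i(s)$ under $b$ is zero. Take any nonnegative weights on the bidders for whom this value is positive. After scaling down, we may use the weights as their values for $o_i(s)$ and set all other values to zero. The allocation guarantee then gives an allocation in the range that serves at least a $1-\eta$ fraction of the weight. By the minimax theorem, some lottery over the range serves each bidder with probability at least $1-\eta$.

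Condition this lottery on serving investors $1,\dots,j-1$, an event of probability at least $1-(j-1)\eta>0$. Each bidder is now served with probability at least
\[
\rho=1-\frac{\eta}{1-(j-1)\eta}\ge0 .
\]
Using extra randomness, choose an event $E$ of probability exactly $\rho$ on which investor $j$ is served. This probability is the same in every state, so $E$ is independent of the state.

Let each investor $i<j$ choose $b_i$. Let investor $j$ choose $b_j$ on $E$ and a free investment otherwise. Let the rest choose free investments. This random profile is independent of the state, and $x$ does at least as well as the allocation drawn by the lottery. Its expected welfare is therefore at least
\[
\gamma_1+\dots+\gamma_{j-1}+\rho\gamma_j+\rho w\ \ge\ \frac jk\,\rho\,\ov W^*(b).
\]
Some deterministic profile does at least as well.
\end{proof}

\subsection{Learning with No Joint Regret}\label{sec:learn}

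The construction works for any sequence of potential games. By duplicating investments, assume that every player has the actions $0,\dots,m-1$. We identify an action with the point mass on it.

A \textbf{noisy game} assigns to each profile $a$ a distribution of feedback vectors in $[-1,1]^k$, of which player $i$ sees coordinate $i$. The mean feedback $u(a)$ must have a potential $\Phi$, meaning that $\Phi-u_i$ is independent of $a_i$ for each $i$. Thus a change in one player's action moves $\Phi$ by at most $2$.

A \textbf{protocol} of length $L$ gives each player a strategy for $L$ rounds. Run it on a fixed sequence $G=(G^1,\dots,G^L)$ of noisy games, with fresh noise in each round. Let $\pi_G=(\pi_G^1,\dots,\pi_G^L)$ list the distributions of the profiles played. For any such list $y$, put
\[
\Phi_G(y)=\frac1L\sum_{t=1}^L\E_{a\sim y^t}\Phi^t(a).
\]
An \textbf{override} $f$ replaces the actions of some set of players, possibly empty, by fixed actions. We write $fy$ for the list obtained by applying $f$ to $y$ in every round.

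\begin{definition}
A protocol is \textbf{$\eps$-stable} if, for all sequences $G,G'$ and all overrides $f$,
\begin{equation}\label{eq:stable}
\Phi_G(\pi_G)\ \ge\ \Phi_G(f\pi_{G'})-\eps .
\end{equation}
\end{definition}

Joint regret involves only the case $G'=G$. The general case says that the players could not have done much better in $G$ by behaving as they would have in some other environment. This stronger property is what lets a further player integrate her marginal utility, as in the example.

\begin{lemma}\label{lem:env}
Let $F(\lambda)=\sup_{y\in\cY}[\phi(y)+\lambda d(y)]$ be finite on $[0,1]$, where $|d(y)|\le2$. Let $n\ge2$. For $r=1,\dots,n-1$, suppose that $y_r\in\cY$ attains the supremum at $\lambda=r/n$ up to $n^{-2}$. Then
\[
\Big|\frac1n\sum_{r=1}^{n-1}d(y_r)-\big(F(1)-F(0)\big)\Big|\le\frac3n .
\]
\end{lemma}

\begin{proof}
Using $y_r$ as a candidate at $\lambda=(r\pm1)/n$ gives
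\[
F(\tfrac rn)-F(\tfrac{r-1}n)-n^{-2}\ \le\ \frac{d(y_r)}n\ \le\ F(\tfrac{r+1}n)-F(\tfrac rn)+n^{-2}.
\]
Sum over $r$, and use that $F$ is $2$-Lipschitz.
\end{proof}

A player \textbf{tests} the pair $(\alpha,r)$ in a round as follows. She tosses a fresh coin with heads probability $\lambda=r/n$. On heads she plays $\alpha$ and records her feedback divided by $\lambda$. On tails she plays $0$ and records minus her feedback divided by $1-\lambda$. The record has absolute value at most $n$. The coin is independent of the others' current actions $a_{-i}$, so the mean of the record given $a_{-i}$ is
\begin{equation}\label{eq:record}
\Phi^t(\alpha,a_{-i})-\Phi^t(0,a_{-i}).
\end{equation}

\begin{lemma}\label{lem:step}
Let $n\ge2$. If $k-1$ players have an $n^{-2}$-stable protocol of length $L'$, then $k$ players have a $(17/n)$-stable protocol of length $m^2n^{4+mn^3}L'$.
\end{lemma}

\begin{proof}
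\emph{The protocol.} Call player $1$ slow and the others fast. Divide time into \emph{epochs} of $L'$ rounds. In every epoch the fast players restart their protocol with fresh randomness. Let $H=mn^3$. For $\ell=0,\dots,H$, divide the epochs into consecutive \emph{$\ell$-blocks} of $m^2n^{4+\ell}$ epochs. The whole run is one $H$-block, and each $\ell$-block with $\ell\ge1$ consists of $n$ sub-blocks of level $\ell-1$.

The slow player draws $\ell$ uniformly from $\{1,\dots,H\}$. In each $\ell$-block $B$, with first sub-block $B'$, she acts as follows.
\begin{enumerate}
\item In each epoch $e\in B'$ she draws a uniform action $\alpha_e$ and a uniform $r_e\in\{1,\dots,n-1\}$. She tests $(\alpha_e,r_e)$ in every round of the epoch. Let $Z_e$ be $\frac{n-1}n$ times her average record.
\item She computes $\widehat D_B(\alpha)=\frac m{|B'|}\sum_{e\in B':\,\alpha_e=\alpha}Z_e$. For the rest of $B$ she plays a maximizer $\alpha_B$ of $\widehat D_B$.
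\end{enumerate}

\emph{What the tests measure.} Let $\cY$ be the set of all lists $f\pi_{G''}$ generated by the fast protocol, over all sequences $G''$ of $(k-1)$-player noisy games and all overrides $f$. Fix $G$. For a mixed action $\xi$ of the slow player and $y\in\cY$, let $\Phi_e(\xi,y)$ be the average potential of $G$ in epoch $e$ when she plays $\xi$ and the others independently play $y$. Define
\[
F_e(\xi)=\sup_{y\in\cY}\Phi_e(\xi,y),\qquad D_e(\alpha)=F_e(\alpha)-F_e(0).
\]
These functions are deterministic, and any two values of $F_e$ differ by at most $2$. A subscript $B$ will denote an average over the epochs in $B$.

Within an epoch, the slow player draws her actions independently from some $\xi$ chosen at its start. The fast players therefore face a fixed sequence of noisy games with potentials $\Phi^t(\xi,\cdot)$. By stability, their list of distributions $y_{e,\xi}\in\cY$ satisfies
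\begin{equation}\label{eq:fast}
\Phi_e(\xi,y_{e,\xi})\ge F_e(\xi)-n^{-2}.
\end{equation}
Apply Lemma~\ref{lem:env} with $\phi(y)=\Phi_e(0,y)$ and $d(y)=\Phi_e(\alpha,y)-\Phi_e(0,y)$. Together with \eqref{eq:record} and \eqref{eq:fast}, it gives
\[
\big|\E[Z_e\mid\alpha_e=\alpha]-D_e(\alpha)\big|\le3/n .
\]
Given $\ell$, different test epochs are independent, and $|Z_e|\le n$. So the variances of the $m$ coordinates of $\widehat D_B$ sum to at most $m^2n^2/|B'|\le n^{-2}$. Hence, for every $\ell$ and $B$,
\begin{equation}\label{eq:est}
\E\|\widehat D_B-D_{B'}\|_\infty\le4/n .
\end{equation}

\emph{The first sub-block is representative.} Pick a uniformly random epoch, and let $X_j$ be the average of $D_e$ over the $j$-block containing it. Then $X_H,\dots,X_0$ is a martingale in $[-2,2]^m$. Its increments are orthogonal, so
\[
\sum_{j=1}^H\E\|X_{j-1}-X_j\|_2^2\le4m .
\]
The $j$-th term is the mean squared distance between the average over a $j$-block and the average over one of its $n$ sub-blocks. Keep only the contribution of first sub-blocks. For uniform $\ell$ and a uniform $\ell$-block $B$, this gives $\E\|D_{B'}-D_B\|_2^2\le4mn/H=4/n^2$. Combined with \eqref{eq:est}, it yields $\E\|\widehat D_B-D_B\|_\infty\le6/n$. Since $\alpha_B$ maximizes $\widehat D_B$,
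\begin{equation}\label{eq:commit}
\E F_B(\alpha_B)\ge M-12/n,\qquad\text{where } M=\E\max_\alpha F_B(\alpha).
\end{equation}

\emph{Stability.} The slow player plays $\alpha_B$ in all but a $1/n$ fraction of each block. By \eqref{eq:fast} and \eqref{eq:commit},
\[
\Phi_G(\pi_G)\ \ge\ \E F_B(\alpha_B)-2/n-n^{-2}\ \ge\ M-15/n .
\]
Now run the protocol on any $G'$, apply an override $f$, and evaluate the play with the potentials of $G$. Condition on the history before epoch $e$ and on the slow player's mixture in it. Let $\xi'_e$ be that mixture after the override. The overridden play of the fast players has a list of distributions in $\cY$, and in each round it is independent of her action. So the epoch has expected average potential at most $F_e(\xi'_e)$. In each block, $\xi'_e$ is one pure action outside the first sub-block. The scale $\ell$ has the same distribution as before. Therefore $\Phi_G(f\pi_{G'})\le M+2/n$, and \eqref{eq:stable} holds with $\eps=17/n$.
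\end{proof}

A protocol promises nothing if some players ignore it. The next lemma adds the usual safeguard: each investor monitors her regret and moves to Exp3.P if it grows too large. The lemma after it uses public coins to shorten the protocol. Both are proved in Appendix~\ref{app:learn}.

\begin{lemma}\label{lem:wrap}
Suppose that a protocol of length $L\le\sqrt T$ satisfies \eqref{eq:stable} whenever $G'=G$, with $T^{-1/5}\le\eps\le1$. Then there are learning algorithms, using public coins only if the protocol does, such that:
\begin{enumerate}[label=(\roman*)]
\item each has regret at most $O(\eps T)$ whatever the other investors do;
\item if all are used, then $\E R(\mathbf b)\le O(\eps T+hL)$ for every sequence $\mathbf b$ with at most $h$ changes.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:public}
For every integer $Q\ge2$ there is a protocol with public coins, of length $O(Q^{10\cdot2^k})$, that satisfies \eqref{eq:stable} with $\eps=1/Q$ whenever $G'=G$.
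\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
We may assume that $T$ is large. For an integer $Q\ge2$, set
\begin{equation}\label{eq:nj}
n_1=17Q,\qquad n_{j+1}=17n_j^2,\qquad\text{so that}\qquad17n_j=(289Q)^{2^{j-1}}.
\end{equation}
With no players, the empty protocol of length $1$ is $0$-stable. Add the players in the order $k,k-1,\dots,1$, using Lemma~\ref{lem:step} with $n=n_j$ for player $j$. This is allowed because $17/n_{j+1}=n_j^{-2}$. The result is a $(1/Q)$-stable protocol with $\log L=O(n_k^4)=O(Q^{2^{k+1}})$. We can thus have $L\le\sqrt T$ with $Q$ of order $(\log T)^{1/2^{k+1}}$. With public coins, Lemma~\ref{lem:public} allows $Q$ of order $T^{1/(20\cdot2^k)}$. Lemma~\ref{lem:wrap} with $h=0$ proves (c).

For (b), choose integers $\kappa=\kappa(T)\to\infty$ so slowly that the private-coin algorithms for $k=m=\kappa$ have regret and joint regret bounds at most $T/\kappa$. An investor duplicates her investments until she has $\kappa$ of them, draws an index uniformly from $\{1,\dots,\kappa\}$, and runs the algorithm with that index. If she has more than $\kappa$ investments, which happens for only finitely many $T$, she runs Exp3.P. This algorithm is no-regret.

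With probability at least $1-k^2/\kappa$, the indices are distinct. In that case, assign the unused indices to fictitious players who have zero utility and affect nobody. The enlarged games have the same potentials, so the joint regret is at most $T/\kappa$. In the other case it is at most $2T$. Hence $\JReg\le(1+2k^2)T/\kappa=o(T)$, and part (a) gives the welfare bound.
\end{proof}

\subsection{On Approximation of a Stronger Benchmark}\label{sec:strong}

Let $\tl W_h^*$ be the maximum of $\E\sum_t\ov W^{*,t}(b^t)$ over all sequences of profiles with at most $h$ changes, where $h<T$. The case $h=0$ is $\tl W^*$. The case $h=T-1$ is the strongly dynamic benchmark of \citet{LZZ25}, against which they show that the ratio cannot be preserved. The dividing line is $h=o(T)$.

\begin{proposition}\label{prop:switch}
Fix a function $h(T)=o(T)$. Under the hypotheses of Theorem~\ref{thm:main}, there are no-regret algorithms with private coins such that $\tl W_x\ge\beta\tl W^*_{h(T)}-o(T)$. Conversely, even for VCG with one investor, every algorithm has an instance with $\tl W_x\le\tl W_h^*-h/2$.
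\end{proposition}

\subsection{Limits with Several Investors}\label{sec:limits}

The example in Table~\ref{tab:ex} shows that individual regrets cannot replace joint regret in Theorem~\ref{thm:main}(a). The next result explains the other ways in which $k$ enters our statements.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $\beta<1$ there is a truthful mechanism with the following properties. It is a $\beta$-approximation for static investment whichever single bidder invests. It has a potential for two of its bidders. Yet for every $\zeta\in(0,1)$ there is a dynamic instance with these two investors in which $\tl W^*\ge T$ and all no-regret algorithms give $\tl W_x\le2\zeta T+o(T)$.
\item For integers $2\le d\le k$, there are a maximal-in-range $(1-1/d)$-approximation for allocation and a dynamic instance with $\tl W^*>0$ in which all strategies give $\tl W_x\le\frac{d-1}k\tl W^*$.
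\item Let $k\ge2$ and $T<m^k$. For any learning algorithms, even with public coins, there is a knapsack instance under VCG with $\tl W_x\le\tl W^*-T/2$.
\end{enumerate}
\end{proposition}

By (i), the static hypothesis has to be imposed for $k$ investors. In the setting of (ii), taking $j=d-\lfloor\sqrt d\rfloor$ in Corollary~\ref{cor:mir} gives $\beta_k\ge(d-O(\sqrt d))/k$. So the corollary is tight there up to a factor $1-O(d^{-1/2})$, with an absolute constant. Both propositions are proved in Appendix~\ref{app:rest}.

\section{Conclusion and Discussion}

The passage from static to dynamic investment efficiency extends to any number of investors when the mechanism has a potential. With one investor, every no-regret algorithm suffices. With several, the choice of algorithm matters, but each investor's own utilities still carry enough information to select a good equilibrium.

Two questions remain. First, our rates are slow and we do not claim that they are optimal. Even with public coins, our bound on the learning time is doubly exponential in $k$, while Proposition~\ref{prop:limits} forces only a single exponential. Second, we have no positive result for several investors when the mechanism lacks a potential, as greedy mechanisms may.

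\appendix

\section{Missing Proofs in Section~\ref{sec:learn}}\label{app:learn}

\begin{proof}[Proof of Lemma~\ref{lem:wrap}]
Condition on the states, so that the functions $u_i^t$ and $\Phi^t$ are fixed.

\emph{The algorithms.} Each investor restarts the protocol every $L$ rounds. In each round, with private probability $\eps$, she \emph{explores}: she replaces the protocol's action by a uniform one. She passes her realized utility to the protocol in either case. For each action $\alpha$ she maintains
\[
\widehat R_i^\tau(\alpha)=\sum_{t\le\tau}\Big(\frac m\eps\,\mathbf 1\{\text{she explores and plays }\alpha\text{ in round }t\}-1\Big)u_i^t(a^t).
\]
Once one of these numbers exceeds $(4k+3)\eps T$, she switches to Exp3.P for good.

\emph{Proof of (i).} Let $R_i^\tau(\alpha)=\sum_{t\le\tau}[u_i^t(\alpha,a^t_{-i})-u_i^t(a^t)]$. Up to her switch, $\widehat R_i^\tau(\alpha)-R_i^\tau(\alpha)$ is a martingale with increments bounded by $2m/\eps$, whatever the others do. We have $\eps^4T\ge T^{1/5}$. By Azuma's inequality and a union bound, except with probability $O(1/T)$,
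\begin{equation}\label{eq:azuma}
|\widehat R_i^\tau(\alpha)-R_i^\tau(\alpha)|\le\eps T\quad\text{for all $\alpha$ and all $\tau$ up to the switch.}
\end{equation}
On this event her regret up to the switch is at most $(4k+4)\eps T+2$. The remaining rounds add $O(\sqrt{T\log T})=O(\eps T)$ in expectation.

\emph{Proof of (ii).} First consider the process in which nobody ever switches. The protocol then faces noisy games. The potential of an intended profile is the expectation of $\Phi^t$ after exploration. Applying an override before or after exploration changes the expected potential by at most $2k\eps$. So, for each complete run of the protocol and each override $f$, the sum
\[
\sum_{t\text{ in the run}}[\Phi^t(fa^t)-\Phi^t(a^t)]
\]
has mean at most $(2k+1)\eps L$ and absolute value at most $2kL$. Different runs are independent. Fix a set of complete runs and an override for each. By Hoeffding's inequality, the total over these runs exceeds $(2k+2)\eps T$ with probability at most
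\begin{equation}\label{eq:hoeff}
\exp\big(-\eps^2T/(8k^2L)\big)\le\exp\big(-T^{1/10}/(8k^2)\big).
\end{equation}

Apply this to every initial segment of runs and every override of one player. An incomplete run adds at most $2kL\le2k\eps T$. Hence, except with probability $O(1/T)$, all $R_i^\tau(\alpha)$ are at most $(4k+2)\eps T$. By \eqref{eq:azuma}, the actual process therefore agrees with the process without switching, except with probability $O(1/T)$.

Finally, $R(\mathbf b)$ is a maximum over at most $(m+2)^k$ pairs $(J,d_J)$. Each pair acts as an override in every complete run in which $\mathbf b$ is constant. There are at most $h+1$ other runs. By \eqref{eq:hoeff},
\[
R(\mathbf b)\le(2k+2)\eps T+2k(h+1)L
\]
except with probability $O(1/T)$. Since $R(\mathbf b)\le2T$ always, (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:public}]
Public coins let the players interleave the environments that they need to compare. Let $\mu$ be a known distribution on a finite set $\Sigma$ of \emph{labels}, with all probabilities at least $\theta$. A \emph{labelled family} has a sequence $G_\sigma$ of noisy games for each label. In round $t$ a fresh label $\sigma\sim\mu$ is announced, and then $G_\sigma^t$ is played. Let $\pi_\sigma^t$ be the distribution of the profile in round $t$, given that the label of that round is $\sigma$. Call a protocol \emph{$\eps$-stable for $\mu$} if, for every labelled family,
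\[
\Phi_{G_\sigma}(\pi_\sigma)\ge\Phi_{G_\sigma}(f\pi_{\sigma'})-\eps\qquad\text{for all }\sigma,\sigma',f .
\]
The lemma concerns the case of one label. With no players, the empty protocol is $0$-stable for every $\mu$. We show how to add a slow player, with a parameter $n\ge2$.

\emph{The protocol.} In each round a fresh public \emph{tag} $z$ is drawn. There is a test tag $(\alpha,r)$, of probability $1/(mn^2)$, for each action $\alpha$ and each $r\in\{1,\dots,n-1\}$. The remaining probability, at least $1-1/n$, is divided equally among $mn$ play tags. Each pair $(\sigma,z)$ has probability at least $\theta/(mn^2)$. In each epoch the fast players restart a protocol, of length $L'$, that is $n^{-2}$-stable for the distribution of these pairs.

Before epoch $e$, the slow player chooses a mixed action $q_e(\sigma)$ for each label, by a rule given below. She rounds it to multiples of $1/(mn)$, with $\ell_1$-error at most $1/n$. She then assigns pure actions to the play tags in these proportions. On a play tag she plays the assigned action, and on a test tag $(\alpha,r)$ she tests $(\alpha,r)$. Let $\xi_e(\sigma,z)$ denote her mixed action at $(\sigma,z)$. After the epoch she computes
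\[
\widehat D_{e,\sigma}(\alpha)=\frac{mn}{\mu(\sigma)L'}\times\big(\text{sum of her records in rounds with label $\sigma$ and a tag }(\alpha,\cdot)\big).
\]
Its absolute value is at most $\Lambda=mn^2/\theta$.

For each $\sigma$ she runs a copy of Hedge across epochs, with one expert for each label and one for each action. Expert $\sigma'$ recommends $q_e(\sigma')$, and expert $\alpha$ recommends $\alpha$. A recommendation $q$ earns $q\cdot\widehat D_{e,\sigma}$. Given the current weights $w_{e,\sigma}$, she chooses $q_e$ to solve
\[
q_e(\sigma)=\sum_{\sigma'}w_{e,\sigma}(\sigma')\,q_e(\sigma')+\sum_\alpha w_{e,\sigma}(\alpha)\,\alpha\qquad(\sigma\in\Sigma),
\]
where actions stand for point masses. A solution exists by Brouwer's theorem. The copy for $\sigma$ then earns exactly $q_e(\sigma)\cdot\widehat D_{e,\sigma}$. The protocol lasts $C=\lceil2\Lambda^2n^2\ln(m+1/\theta)\rceil$ epochs, so each copy has average regret at most $1/n$ on every realization.

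\emph{Stability.} Condition on the history before epoch $e$. The fast players then face a fixed labelled family. Let $y_e(\sigma,z)$ be their list of distributions for the label $(\sigma,z)$, and let $\cY_e$ be the set of all lists $fy_e(\sigma',z')$. Define
\[
F_{e,\sigma}(\xi)=\max_{y\in\cY_e}\Phi_{e,\sigma}(\xi,y),\qquad\ov F_{e,\sigma}(q)=\sum_\alpha q(\alpha)F_{e,\sigma}(\alpha),
\]
where $\Phi_{e,\sigma}$ is the average potential of $G_\sigma$ in epoch $e$. By stability, $y_e(\sigma,z)$ attains $F_{e,\sigma}(\xi_e(\sigma,z))$ up to $n^{-2}$. By \eqref{eq:record} and Lemma~\ref{lem:env}, the conditional mean of $\widehat D_{e,\sigma}(\alpha)$ is therefore within $3/n$ of $F_{e,\sigma}(\alpha)-F_{e,\sigma}(0)$.

Fix $\sigma,\sigma'$ and $f$. If $f$ overrides the slow player, let $q'_e$ be the action it gives her. Otherwise let $q'_e=q_e(\sigma')$. In both cases $q'_e$ is the recommendation of one fixed expert, and it is determined before the epoch. Taking expectations in the Hedge bound gives
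\begin{equation}\label{eq:hedge}
\E\avg_e\ov F_{e,\sigma}(q_e(\sigma))\ \ge\ \E\avg_e\ov F_{e,\sigma}(q'_e)-7/n .
\end{equation}
The values of $F_{e,\sigma}$ lie in an interval of length $2$. Test tags have total probability at most $1/n$, and the rounding error is at most $1/n$. So for every label $\sigma''$,
\[
\big|\E_zF_{e,\sigma}(\xi_e(\sigma'',z))-\ov F_{e,\sigma}(q_e(\sigma''))\big|\le3/n .
\]
Labels and tags are independent of the past. Given them and the history before the epoch, the slow player's action is independent of the fast players' actions in the same round. Thus
\begin{align*}
\Phi_{G_\sigma}(\pi_\sigma)&\ge\E\avg_e\ov F_{e,\sigma}(q_e(\sigma))-3/n-n^{-2},\\
\Phi_{G_\sigma}(f\pi_{\sigma'})&\le\E\avg_e\ov F_{e,\sigma}(q'_e)+3/n .
\end{align*}
The first line uses the near-optimality of $y_e(\sigma,z)$, and the second uses $fy_e(\sigma',z)\in\cY_e$. With \eqref{eq:hedge}, they show that the new protocol is $(17/n)$-stable for $\mu$.

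\emph{Length.} Give player $j$ the parameter $n_j$ of \eqref{eq:nj}, starting from one label for player $1$. For player $j$ we can take $1/\theta=\prod_{i<j}mn_i^2$, and so $\Lambda=\prod_{i\le j}mn_i^2=O(Q^{2^{j+1}-2})$. Her number of epochs is $O(\Lambda^2n_j^2\log Q)=O(Q^{5\cdot2^j})$. The length of the protocol is the product of these numbers over $j\le k$, which is $O(Q^{10\cdot2^k})$.
\end{proof}

\section{Missing Proofs in Sections~\ref{sec:strong} and~\ref{sec:limits}}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Let $Q\to\infty$ so slowly that $Q\le T^{1/5}$ and the $(1/Q)$-stable protocol has length $L\le\sqrt{T/(h+1)}$. Lemma~\ref{lem:wrap} gives $\E R(\mathbf b)\le O(T/Q+\sqrt{hT})=o(T)$ for the sequence $\mathbf b$ that attains $\tl W_h^*$. Now take expectations in \eqref{eq:path}.

For the converse, use the construction of \citet{LZZ25} in the first $h$ rounds. A lone bidder has two free investments. In each of these rounds, a fair coin tossed in advance decides which of them is worth $1$, the other being worth $0$. Afterwards both are worthless. The benchmark is $h$ for every outcome of the coins, while the welfare of any algorithm averages $h/2$.
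\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
In all three parts a bidder is either packed or not, and her value is zero if she is not.

(i) Choose $\Gamma\ge1$ with $\Gamma/(\Gamma+1)\ge\beta$. There are three bidders, and every set of them is feasible. Bidders $1$ and $2$ are always packed and pay nothing. Bidder $3$ is packed if $v_3\ge\tau:=\min(v_1,v_2)/\Gamma$, and she then pays $\tau$. This mechanism is truthful, and $v_1+v_2$ is a potential for $K=\{1,2\}$.

Suppose that a single bidder invests, and let $Y\ge0$ be her largest expected value net of cost. If she is bidder $1$, her best response attains $Y$, and the optimum is $Y+\E[v_2+v_3]$. Bidder $3$ is left out only if $v_2>\Gamma v_3$, so the welfare is at least $Y+\frac\Gamma{\Gamma+1}\E[v_2+v_3]$. Bidder $2$ is symmetric. If bidder $3$ invests, her best response earns at least $Y-\E\tau$. The welfare is then at least $Y+\E[v_1+v_2-\tau]$, where $\tau\le(v_1+v_2)/(\Gamma+1)$, and the optimum is $Y+\E[v_1+v_2]$. In every case the ratio is at least $\beta$.

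Now let $v_3=1$ in every round. Let bidders $1$ and $2$ each choose between value $0$ for free and value $\Gamma+1$ at cost $\Gamma+1-\zeta$. Investing earns $\zeta$ whatever the other does, so investor $i$ abstains in $\Reg_i/\zeta$ rounds in expectation. If both invest, bidder $3$ is left out and the welfare is $2\zeta$. Otherwise it is at most $1+\zeta$. Hence $\tl W_x\le2\zeta T+(\Reg_1+\Reg_2)/\zeta$, while $\tl W^*\ge T$.

(ii) All $k$ bidders are investors. In each round the state is a fresh uniform set $S$ of $d$ bidders, and the feasible sets are the subsets of $S$. The range consists of the proper subsets of $S$, which gives the allocation ratio $1-1/d$. Each investor chooses between value $0$ for free and value $1$ at cost $d/k-\zeta$, where $0<\zeta<1/\big(k\binom kd\big)$. If $j$ of them invest, the expected welfare is $j\zeta-\binom jd/\binom kd$. This is negative for $j\ge d$, so it never exceeds $(d-1)\zeta$. The benchmark is $k\zeta$ per round.

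(iii) The knapsack has capacity $k$. Each investor has size $1$, and one further bidder has size $k$ and value $k-1$. Fix a hidden profile $b$, which serves as the state in every round. Investor $i$ has $m$ free investments, of which $b_i$ is worth $1$ and the others are worth $0$. Under VCG with Clarke payments, the profile $b$ gives welfare $k$ and utility $1$ to each investor. Every other profile gives welfare $k-1$ and utility $0$ to each investor.

All feedback is therefore zero until $b$ is first played. For uniform $b$, this happens by round $t$ with probability at most $t/m^k$. So the expected number of rounds in which $b$ is played is at most $T(T+1)/(2m^k)\le T/2$. For some $b$, the expected loss is at least $T/2$.
\end{proof}

\end{document}
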